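# Worst-Case Bundle Size of the Bundle Enrichment Method for Nonsmooth DC Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Bundle Enrichment Method (BEM-DC) assigns each past iterate to a component of a difference of convex (DC) function according to the sign of a linearization error. Minimizing its model takes one convex subproblem for each iterate assigned to the second component. We determine the worst-case order of this number as the stopping tolerance $\eta$ tends to zero, for Lipschitz components and a bounded level set. It is $\eta^{-1/2}$ on the line, $\eta^{-3/4}$ in the plane, and $\eta^{-1}$ in dimension $n\ge3$, up to a factor $\log^2(1/\eta)$ when $n=3$. If the first component has a Lipschitz gradient, it is $\eta^{-1/2}$ in every dimension. Thus, the sign rule can save a power of $\eta$, but on a three-dimensional example it discards at most two cuts. We also replace the sign test by an arbitrary threshold on the ratio of the two linearization errors. A stricter threshold improves the exponent for nonsmooth planar problems, and no threshold improves it in any of the other cases.

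**Keywords:** DC optimization; bundle method; linearization error; worst-case complexity; lower bound

## 1. Introduction

The cost of an iteration of a bundle method depends on how much past information enters its model. We study this cost for the problem

$$\min_{x\in\mathbb R^n} f(x)=f_1(x)-f_2(x),\tag{1}$$

where $f_1$ and $f_2$ are convex and possibly nonsmooth. When both are replaced by cutting-plane models, the cuts play unequal roles. A cut of $f_1$ adds a constraint to a quadratic program, whereas a cut of $f_2$ adds a whole quadratic program.

The related literature can be divided into three groups.

- The first group consists of DC bundle methods [1–4]. Those that minimize a nonconvex model globally [1,2] limit the number of cuts of $f_2$ by a user-supplied bound. BEM-DC, due to Gaudioso, Taheri, Bagirov and Karmitsa [5], lets the signs of the linearization errors determine this number. Partitioning a bundle by such signs goes back to [6].
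- The second group bounds the number of iterations of convex and weakly convex bundle methods [7,8] and of the DC algorithm [9,10]. Oracle lower bounds for smooth nonconvex problems in fixed dimension are given in [11].
- The third group counts the cuts retained by global DC methods, using volume arguments [12].

The analysis in [5] concerns finite termination, and its authors estimate that their rule roughly halves the auxiliary problems. Apart from ties, it does halve the total number of cuts. To our knowledge, however, no bound on the number of subproblems is available beyond the number of iterations itself.

We obtain such bounds for a family of rules with a threshold $\tau$, in which $\tau=1$ is the rule of [5]. For Lipschitz components, a bounded level set and fixed algorithmic parameters, the worst-case number of subproblems per model has the following order.

| Rule | $n=1$ | $n=2$ | $n=3$ | $n\ge4$ |
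|---|---|---|---|---|
| $\tau>1$, or all cuts kept | $\eta^{-1/2}$ | $\eta^{-1}$ (†) | $\eta^{-1}$ | $\eta^{-1}$ |
| $\tau=1$ (BEM-DC) | $\eta^{-1/2}$ | $\eta^{-3/4}$ | $\eta^{-1}$ (†) | $\eta^{-1}$ |
| $0<\tau<1$ | $\eta^{-1/2}$ | between $\eta^{-1/2}$ and $\eta^{-2/3}$ | $\eta^{-1}$ (†) | $\eta^{-1}$ |
| $0<\tau\le1$, $\nabla f_1$ Lipschitz | $\eta^{-1/2}$ | $\eta^{-1/2}$ | $\eta^{-1/2}$ | $\eta^{-1/2}$ |

**Table 1.** Worst-case size of the second bundle. At (†), our lower bound is smaller by a factor $\log^2(1/\eta)$.

The first row is the worst-case length of a run and serves as a baseline. The other rows are the contribution of this paper. They concern the stated rules, not all conceivable methods.

Several tools are borrowed. The upper bounds use Minty's parametrization [13], in the spirit of estimates for the singular sets of convex functions [14]. The examples prescribe the iterates and then interpolate, as in [15,16]. Paths with gaps at all scales follow an idea of Whitney [17].

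Section 2 fixes the notation, and Section 3 recalls the method. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 concludes.

## 2. Notations and Background

At an iterate $x_j$, the method receives $\xi_{i,j}\in\partial f_i(x_j)$, $i=1,2$. The corresponding cuts and their linearization errors at $x_k$ are

$$\ell_{i,j}(x)=f_i(x_j)+\langle\xi_{i,j},x-x_j\rangle,\qquad \alpha^k_{i,j}=f_i(x_k)-\ell_{i,j}(x_k)\ge0 .$$

With $\xi_j=\xi_{1,j}-\xi_{2,j}$, we have

$$\alpha^k_{1,j}-\alpha^k_{2,j}=\langle\xi_j,x_j-x_k\rangle-\big(f(x_j)-f(x_k)\big).\tag{2}$$

Let $\mathcal P(n,\Lambda)$ be the class of problems (1), with a starting point $x_1$, such that $f_1$ and $f_2$ are $\Lambda$-Lipschitz and the level set $\{f\le f(x_1)\}$ lies within distance $\Lambda$ of $x_1$. In the subclass $\mathcal P^s(n,\Lambda)$, the function $f_1$ also has a $\Lambda$-Lipschitz gradient.

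The positive constants $c,C$ may change from line to line. They may depend on $n$, $\Lambda$, $\tau$ and the fixed parameters of the method, but not on the problem or on $\eta\in(0,1]$.

## 3. The BEM-DC Algorithm and Its Distribution Rule

For $0<\tau<\infty$, distribute the indices $j\le k$ into

$$J_1^k=\{j:\alpha^k_{2,j}\ge\tau\alpha^k_{1,j}\},\qquad J_2^k=\{j:\alpha^k_{2,j}\le\tau\alpha^k_{1,j}\}.\tag{3}$$

The sign rule of [5] is $\tau=1$. By $\tau=\infty$ we mean that both sets contain all indices. In every case, $k\in J_1^k\cap J_2^k$.

Fix $\mu\in(0,1)$, $\theta>0$ and $\delta_{\min}>0$. At outer iteration $k$, let $\hat f_1$ be the maximum of the cuts $\ell_{1,j}$, $j\in J_1^k$, and of the temporary cuts of $f_1$ collected during this iteration. For every $j\in J_2^k$, the method solves

$$w_j^k=\min_d\ \hat f_1(x_k+d)-\ell_{2,j}(x_k+d)-f(x_k)+\frac{\delta_k}2\|d\|^2.\tag{$P_j$}$$

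The predicted change for the solution $d$ is $v=w_j^k-\delta_k\|d\|^2/2$.

The method first tries a solution with the least value $w_j^k$, and then the solution of $(P_k)$. For each, it stops if $v\ge-\eta$. Otherwise, it tests

$$f(x_k+td)-f(x_k)<t\mu v$$

for $t=1$ and then for reduced step sizes with $t\|d\|>\theta$. Success gives the serious step $x_{k+1}=x_k+td$. If both directions fail, a temporary cut of $f_1$ is added (a null step) and the subproblems are solved again.

Denoting the accepted pair by $(d_k,v^k)$, the proximity parameter is updated by

$$\delta_{k+1}=\max\Big\{\delta_k\Big(1-\frac{f(x_k+d_k)-f(x_k)}{v^k}\Big),\ \frac{\delta_k}{10},\ \delta_{\min}\Big\}.\tag{4}$$

We take $\delta_1=\max\{\|\xi_1\|,\delta_{\min}\}$, which is the initial value of [5] with the threshold enforced.

**Remark 1.** *The termination proof in [5] takes the temporary cut at a rejected trial point. The printed pseudocode reduces $t$ once more, and can then cycle. With the parameters of [5] and $f_1=|x|$, $f_2=0$, $x_1=1/2$, it adds the same cut at $0.1$ forever. Our results hold for both versions, because the upper bounds allow arbitrary temporary cuts and the prescribed runs have no null steps.*

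For a serious step, put $b_k=-v^k>\eta$.

**Lemma 1.** *On $\mathcal P(n,\Lambda)$, every serious step satisfies $f(x_k)-f(x_{k+1})\ge cb_k$. Moreover, $f_1$ has an affine minorant $\bar\ell_k$, with slope $\zeta_k$, such that*

$$f_1(x_k)-\bar\ell_k(x_k)\le b_k,\qquad\|\zeta_k-\xi_{2,k}\|\le C\sqrt{b_k}.\tag{5}$$

*The constants do not depend on $n$.*

**Proof.** Optimality in $(P_j)$ gives $\delta_k\|d_k\|\le2\Lambda$. Hence, an accepted step size is at least $\min\{1,\theta\delta_{\min}/(2\Lambda)\}$, which proves the first claim.

The accepted subproblem has value at most $w_k^k\le0$. Therefore, $b_k\ge-w_k^k$ and $b_k\ge\delta_k\|d_k\|^2/2$. If $t=1$ is accepted, then $\delta_{k+1}\le\delta_k$. Otherwise, $\|d_k\|>\theta$, and the first entry in (4) is at most $\delta_k+4\Lambda/\|d_k\|\le6\Lambda/\theta$. Thus, $\delta_k\le C$ for all $k$.

By duality for $(P_k)$, a convex combination $\bar\ell_k$ of the cuts in $\hat f_1$ satisfies

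$$-w_k^k=f_1(x_k)-\bar\ell_k(x_k)+\frac{\|\zeta_k-\xi_{2,k}\|^2}{2\delta_k}.$$

This gives (5). □

## 4. Upper Bounds on the Size of the Bundle

For $b\in\{\eta,2\eta,4\eta,\dots\}$, let $I_b$ be the set of serious steps $j$ with $b\le b_j<2b$. By Lemma 1, $|I_b|\le C/b$, so only values $b\le C$ occur. More generally, for every interval $U$ of length $|U|$,

$$\#\{j\in I_b:f(x_j)\in U\}\le1+C|U|/b.\tag{6}$$

Put $\beta_{jl}=f_2(x_l)-\ell_{2,j}(x_l)\ge0$. Since $f_1(x_l)\ge\bar\ell_j(x_l)$, (5) implies

$$f(x_j)-f(x_l)\le2b+C\sqrt b\,\|x_l-x_j\|+\beta_{jl}\qquad(j\in I_b).\tag{7}$$

Let $\mathcal L_j$ be the set of convex combinations of $\ell_{1,j}$ and $\bar\ell_j$. For $j,l\in I_b$, $\ell\in\mathcal L_j$ and $\ell'\in\mathcal L_l$, (5) also gives

$$(\ell'-\ell)(x_l)\ge-2b,\qquad(\ell-\ell')(x_j)\ge-2b.\tag{8}$$

Near a kink, $\|\xi_j\|$ can be large although $b_j$ is small. The next lemma limits how often this happens.

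**Lemma 2.** *On $\mathcal P(n,\Lambda)$, we have $\sum_{j\in I_b}\big(\|\xi_j\|+\sqrt b\big)\le Cb^{-(n-1)/2}$.*

**Proof.** For $j\in I_b$, define

$$V_j=\{\nabla\ell+\xi_{2,j}+x_j+e:\ \ell\in\mathcal L_j,\ \|e\|\le\sqrt b\}.$$

These sets lie in a ball of radius $C$. Each is the $\sqrt b$-neighborhood of a segment of length $\|\xi_{1,j}-\zeta_j\|$. By (5), its volume is at least $cb^{(n-1)/2}(\|\xi_j\|+\sqrt b)$.

Suppose that $V_j$ and $V_l$ meet, with $j<l$. Subtract the two representations of a common point and take the inner product with $u=x_l-x_j$. Using (8) and $\langle\xi_{2,l}-\xi_{2,j},u\rangle\ge\beta_{jl}$, we obtain

$$\beta_{jl}+\|u\|^2\le4b+2\sqrt b\,\|u\|.$$

Hence, $\|u\|\le4\sqrt b$ and $\beta_{jl}\le5b$. By (7), $0<f(x_j)-f(x_l)\le Cb$. By (6), no point belongs to more than $C$ of the sets. Adding their volumes proves the claim. □

**Theorem 1.** *For a problem in $\mathcal P(n,\Lambda)$, the following hold at every outer iteration $k$.*

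1. *For every $\tau\in(0,\infty]$, $|J_2^k|\le k\le C\eta^{-\min\{n/2,1\}}$.*
2. *If $\tau\le1$, then $|J_2^k|\le C\eta^{-(n+1)/4}$.*
3. *If $\tau\le1$ and the problem is in $\mathcal P^s(n,\Lambda)$, then $|J_2^k|\le C\eta^{-1/2}$, with $C$ independent of $n$.*
4. *If $\tau<1$ and $n=2$, then $|J_2^k|\le C\eta^{-2/3}$.*

**Proof.** It suffices to bound the number of relevant indices $j<k$ in each $I_b$ by the corresponding power of $b$, and then to sum a geometric series. Part 1 follows from $|I_b|\le C/b$ and Lemma 2.

Let $\tau\le1$ and $I=\{j\in J_2^k\cap I_b:j<k\}$. By (2),

$$f(x_j)-f(x_k)\le2\Lambda\|\xi_j\|\qquad(j\in I).\tag{9}$$

For the $i$-th most recent element of $I$, the left-hand side is at least $cib$. Summing and applying Lemma 2 gives $b|I|^2\le Cb^{-(n-1)/2}$, which proves Part 2.

In the smooth case, $\bar\ell_j(x)\le\ell_{1,j}(x)+\Lambda\|x-x_j\|^2/2$ for all $x$. Hence, $\|\zeta_j-\xi_{1,j}\|^2\le2\Lambda b_j$ and $\|\xi_j\|\le C\sqrt b$. Applying (9) to the oldest element of $I$ gives $b|I|\le C\sqrt b$, which proves Part 3.

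For Part 4, we repeat the packing argument in projective coordinates. Translate so that $x_k=0$, and put $a_j=\langle\xi_j,x_j\rangle$. For $j\in I$, (2), (3) and (5) give

$$f(x_j)-f(0)\le a_j,\qquad\alpha^k_{2,j}\le\alpha^k_{1,j}\le\frac{a_j}{1-\tau},\qquad\bar\ell_j(0)-\ell_{1,j}(0)=a_j+O(\sqrt b).\tag{10}$$

Choose $C_0$ so that the last error term is at most $a_j/2$ in absolute value whenever $a_j\ge C_0b^{1/3}$. By (6), at most $Cb^{-2/3}$ indices have $a_j<C_0b^{1/3}$.

Write $x=(x',x'')$. Split the remaining indices among four quarter-planes and dyadic values $a\ge C_0b^{1/3}$ and $r\le2\Lambda$. After a rotation, each group satisfies

$$|x_j'|\le x_j'',\qquad r\le x_j''<2r,\qquad a\le a_j<2a.$$

For a nonempty group, $b\le Ca$ and $a\le Cr$. Put $\rho_j=r/x_j''\in(1/2,1]$ and $z_j=(x_j'/x_j'',\rho_j)$. For an affine function $\ell$, put $T\ell=(r\,\partial\ell/\partial x',\ \ell(0))$. Then

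$$\langle T\ell,z_l-z_j\rangle=\rho_l\,\ell(x_l)-\rho_j\,\ell(x_j).\tag{11}$$

With $Q=\operatorname{diag}(r,a)$, define

$$W_j=\{T(\ell+\ell_{2,j})+Qz_j+Q^{1/2}e:\ \ell\in\mathcal L_j,\ \|e\|\le\sqrt b\}.$$

By (10), these sets lie in one rectangle of area $Cra$. Each contains a parallelogram with horizontal base $2\sqrt{rb}$ and height at least $a/2$.

Suppose that $W_j$ meets $W_l$, and let $y=\|Q^{1/2}(z_l-z_j)\|$. Taking the inner product with $z_l-z_j$ and using (8) and (11), we get

$$\tfrac12\beta_{jl}+y^2\le4b+2\sqrt b\,y.$$

Thus, $\beta_{jl}\le10b$ and $\|x_l-x_j\|\le C\|z_l-z_j\|\le C\sqrt{b/a}$. By (7) and (6), no point lies in more than $C/\sqrt a$ of the sets. Comparing areas, the group has at most $C\sqrt{r/(ab)}$ elements. The sum over $r$ and $a$ is at most $Cb^{-2/3}$. □

## 5. Worst-Case Examples

In this section, runs start at $x_0$. We construct them for $\delta_k\equiv\delta_{\min}=1$, with every first trial accepted at $t=1$.

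This loses no generality. Replacing $f_i(x)$ by $\delta_{\min}\varrho^2f_i(x/\varrho)$ gives the same run, scaled by $\varrho$, for $\delta_k\equiv\delta_{\min}$ and tolerance $\delta_{\min}\varrho^2\eta$. For a small constant $\varrho$, the initial proximity parameter is $\delta_{\min}$, and (4) keeps it there. The parameter $\theta$ and the step size reductions play no role.

### 5.1. A Smooth Example

**Proposition 1.** *For all $n$ and $\tau$ and all sufficiently large $\Lambda$, there are problems in $\mathcal P^s(n,\Lambda)$, one for each small $\eta$, on which $|J_2^k|\ge c\eta^{-1/2}$ for some $k$.*

**Proof.** Let $g(x)=\|x\|^2/2$ on the unit ball and $g(x)=\|x\|-1/2$ outside it. Put $\sigma=\sqrt{5\eta}$ and $H=\sigma\min\{\tau,1\}$. Take $f_1=(\sigma+H)g$, $f_2=Hg$ and $\|x_0\|=1$.

We show by induction that $x_k=(1-\sigma)^kx_0$ for $k\le1/(2\sigma)$. For $j<k$, the ratio of the linearization errors is $H/(\sigma+H)<\tau$, so $J_2^k$ contains all indices.

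The solution of $(P_k)$ is $d_k=-\sigma x_k$, since older cuts of $f_1$ are inactive there. With $u=x_k-x_j$, the objective of $(P_j)$ equals that of $(P_k)$ plus $H(\|u\|^2/2+\langle u,d\rangle)$. By strong convexity,

$$w_j^k-w_k^k\ge H\langle u,d_k\rangle+\tfrac12H(1-H)\|u\|^2.\tag{12}$$

This is positive, so $d_k$ is tried first. Finally, $v^k=-\sigma^2\|x_k\|^2\le-\sigma^2/4<-\eta$, and the actual change is $(1-\sigma/2)v^k<\mu v^k$ for small $\eta$. □

### 5.2. Prescribing the Iterates

Let $x_0,\dots,x_N$ lie in the interior of the ball $B=\{\|x\|\le3\}$. Write

$$d_k=x_{k+1}-x_k,\qquad q_k=\tfrac12x_k-d_k,\qquad D_{jl}=\|x_l-x_j\|.$$

Given an $L$-Lipschitz convex function $\varphi$, define

$$f_1=\varphi+(L+3)\Big(\sqrt{1+\operatorname{dist}^2(\cdot,B)}-1\Big),\qquad f_2=\tfrac14\big(\|\cdot\|^2-\operatorname{dist}^2(\cdot,B)\big).\tag{13}$$

Both functions are convex, and on $B$ they equal $\varphi$ and $\|x\|^2/4$. The problem belongs to $\mathcal P(n,\Lambda)$ with $\Lambda$ depending only on $L$. If $\nabla\varphi$ is Lipschitz, then so is $\nabla f_1$. Note that $\alpha^k_{2,j}=D_{jk}^2/4$.

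**Lemma 3.** *Let $\ell_j$, with slope $p_j$, be the cut of $\varphi$ returned at $x_j$. Suppose that, for every $k<N$, $\|d_k\|^2>\eta$ and the following conditions hold.*

*(A) There is a set $A_k\subset\{0,\dots,k\}$ with $q_k\in\operatorname{conv}\{p_j:j\in A_k\}$ such that, for $j\in A_k$,*

$$\ell_j(x_k)=\varphi(x_k),\qquad\ell_j(x_{k+1})=\max_{i\le k}\ell_i(x_{k+1})\ge\varphi(x_{k+1})-\tfrac14\|d_k\|^2 .$$

*(B) $D_{jk}^2+4\langle d_k,x_k-x_j\rangle>0$ for all $j<k$.*

*Then, for every $\tau$, the method applied to (13) generates $x_0,\dots,x_N$ without null steps.*

**Proof.** Assume that $x_0,\dots,x_k$ have been generated. The cuts in $A_k$ have zero error at $x_k$, so $A_k\subset J_1^k$. Condition (A) is then the optimality condition for $d_k$ in $(P_k)$, and it gives

$$v^k=\langle q_k-x_k/2,d_k\rangle=-\|d_k\|^2<-\eta.$$

By (12) with $H=1/2$ and by (B), all other subproblems have larger values. The actual change of $f$ is

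$$v^k+\Big(\varphi(x_{k+1})-\max_{i\le k}\ell_i(x_{k+1})\Big)-\tfrac14\|d_k\|^2\le v^k<\mu v^k.$$

Thus, the first trial is accepted. □

To build $\varphi$, we take $\kappa\in\{1,5/4\}$ and prescribe the values

$$F_1=0,\qquad F_{k+1}=F_k+\tfrac14\big(\|x_{k+1}\|^2-\|x_k\|^2\big)-\kappa\|d_k\|^2.$$

With the convention $\sum_{i=j}^{l-1}=-\sum_{i=l}^{j-1}$ for $l<j$, expansion gives

$$E_\kappa(j,l):=F_l-F_j-\langle q_j,x_l-x_j\rangle=\tfrac14D_{jl}^2+\langle d_j,x_l-x_j\rangle-\kappa\sum_{i=j}^{l-1}\|d_i\|^2.\tag{14}$$

In particular, $E_\kappa(k,k+1)=(5/4-\kappa)\|d_k\|^2$.

### 5.3. A Zigzag Spiral in the Plane

The next run makes steps of order $h^2$ along a spiral whose turns are of order $h$ apart. A zigzag of amplitude $h^3$ creates a kink of size $h$ in $f_1$. This is just enough to keep a fixed share of the old iterates in the second bundle.

**Proposition 2.** *Let $n=2$ and $\tau=1$, and let $\Lambda$ be sufficiently large. For every small $\eta$, there is a problem in $\mathcal P(2,\Lambda)$ with $N\ge c\eta^{-3/4}$ consecutive serious steps such that $|J_2^k|\ge(1/4-o(1))k$ for $N/2\le k\le N$.*

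**Proof.** *The path.* Identify $\mathbb R^2$ with $\mathbb C$. Let $h=(4\eta)^{1/4}$ and $N=\lfloor h^{-3}/1000\rfloor$. For $1\le k\le N+2$, put

$$x_k=r_k\omega_k,\qquad\omega_k=e^{\mathrm ikh^2},\qquad r_k=1+\big(1000k+(-1)^k\big)h^3 .$$

Thus, $1\le r_k\le2+o(1)$. All asymptotic estimates below are uniform in the indices. Expanding the exponential gives

$$x_{j+m}-x_j=\omega_j\Big[\mathrm imr_jh^2+\big(1000m+(-1)^j((-1)^m-1)\big)h^3\Big]+O(m^2h^4).\tag{15}$$

In particular, $\|d_j\|=r_jh^2(1+o(1))\le3h^2$, and $d_j$ has a unit normal $n_j=\omega_j+O(h)$. Subtract $md_j$ from (15) and use $(-1)^m-1+2m=4\lfloor m/2\rfloor$. This yields

$$\langle n_j,x_{j+m}-x_j\rangle=4(-1)^j\lfloor m/2\rfloor h^3+O(m^2h^4).\tag{16}$$

*The cuts.* Take $\kappa=5/4$ and write $E=E_{5/4}$. For $|m|\le1002$, (14) and (15) give

$$E(j,j+m)=r_j^2h^4\big(\tfrac14m(m-1)+o(1)\big).\tag{17}$$

For $1\le j\le N$, define $\ell_j(x)=F_j+\langle p_j,x-x_j\rangle$, where

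$$p_j=q_j+s_jn_j,\qquad s_j=\frac{E(j,j+2)}{\langle n_j,x_{j+2}-x_j\rangle}=(-1)^jr_j^2h\big(\tfrac18+o(1)\big).\tag{18}$$

Then $|s_j|\le h$. Put

$$G(j,l)=F_l-\ell_j(x_l)=E(j,l)-s_j\langle n_j,x_l-x_j\rangle.$$

By construction, $G(j,l)=0$ for $m=l-j\in\{0,1,2\}$. We show that $G(j,l)>0$ for all other $m$. Write $D=D_{jl}$.

If $|m|\le1002$, then (16)–(18) give

$$G(j,l)=\tfrac12r_j^2h^4\big(\lfloor(m-1)^2/2\rfloor+o(1)\big),\tag{19}$$

which is positive for $m\notin\{0,1,2\}$.

For every $m$, both $|G(j,l)-D^2/4|$ and $|E(j,l)-D^2/4|$ are at most

$$R=3h^2D+12|m|h^4+h\,|\langle n_j,x_l-x_j\rangle|.$$

If $1000<|m|\le\pi h^{-2}$, then $D\ge2|\sin(mh^2/2)|\ge2|m|h^2/\pi$. By (16),

$$R\le3h^2D+16|m|h^4+O(m^2h^5)\le\big(45/|m|+o(1)\big)D^2.$$

If $|m|>\pi h^{-2}$, then $D\ge|r_l-r_j|\ge999|m|h^3\ge999h$, and so

$$R\le\big(o(1)+12/999^2+1/999\big)D^2.$$

Consequently, for small $h$ and $|m|>1000$,

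$$D\ge600h^2,\qquad G(j,l),\,E(j,l)\in\big[\tfrac15D^2,\tfrac3{10}D^2\big].\tag{20}$$

*The starting point.* For a small $s_0>0$, set

$$p_0=q_1+s_0n_1,\qquad\ell_0(x)=F_1+\langle p_0,x-x_1\rangle,\qquad x_0=x_1+\tfrac23(s_0n_1-d_1).$$

Then $q_0=p_0$, $\ell_0(x_1)=F_1$ and $\ell_0(x_2)=F_2$. At $s_0=0$, we have $F_l-\ell_0(x_l)=E(1,l)>0$ for $l\ge3$, and

$$(\ell_0-\ell_j)(x_0)=\tfrac13\big(5G(j,1)-2G(j,2)\big)>0\qquad(j\ge2).$$

The last inequality follows from (19) when $j\le1002$. Otherwise, it follows from (20) and $D_{j2}\le1.01D_{j1}$. Choose $s_0\in(0,h^3)$ so small that these finitely many strict inequalities persist. Since $s_1<0$, we also have $(\ell_0-\ell_1)(x_0)=\frac23s_0(s_0-s_1)>0$.

Hence, each $\ell_j$ is a cut at $x_j$ of $\varphi=\max_{0\le j\le N}\ell_j$. This function is $2$-Lipschitz.

*The run.* Take $A_0=\{0\}$ and $A_k=\{k-1,k\}$ for $k\ge1$. These cuts are exact at $x_k$ and $x_{k+1}$. Since $F_{k+1}-F_k=\langle q_k,d_k\rangle$, the vectors $p_{k-1}-q_k$ and $p_k-q_k$ are multiples of $n_k$. For $k=1$, their coefficients are $s_0$ and $s_1$. For $k\ge2$, they are $s_{k-1}+O(h^2)$ and $s_k$. The signs are opposite, so (A) holds.

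If $0<k-j\le1002$, then $\langle d_k,x_k-x_j\rangle>0$ by (15) and the definition of $x_0$. Otherwise, $D_{jk}>4\|d_k\|$ by (20). Thus, (B) holds. Finally, $\|d_k\|^2\ge(4/9-o(1))h^4>\eta$, and Lemma 3 applies.

*The bundle.* Let $2\le j<k\le N$, with $j$ even and $\cos((k-j)h^2)\le0$. Then $-\langle n_j,x_k-x_j\rangle\ge1-o(1)$. By (14) and (18),

$$\alpha^k_{1,j}-\alpha^k_{2,j}=G(j,k)-\tfrac14D_{jk}^2\ge\big(\tfrac18-o(1)\big)h-12Nh^4>0,$$

because $12Nh^4\le0.012h$. Hence, $j\in J_2^k$. Since $Nh^2\to\infty$, there are $(1/4+o(1))k$ such indices when $k\ge N/2$. □

**Remark 2.** *On this run, the method solves $\Theta(\eta^{-3/2})$ quadratic programs. This is the largest possible order of $\sum_k|J_2^k|$ for $n=2$ and $\tau=1$. Indeed, by (9), an index $j$ belongs to $J_2^k$ for at most $1+C\|\xi_j\|/\eta$ values of $k$, and Lemma 2 bounds the sum of these numbers by $C\eta^{-3/2}$.*

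### 5.4. Long Paths

The remaining examples need longer paths. Call $x_1,\dots,x_{N+1}$ *$(\varepsilon,\sigma)$-thin* if

$$\sigma/2\le\|d_k\|\le2\sigma,\qquad\|d_{k+1}-d_k\|\le2\varepsilon^2\sigma,$$

and

$$|l-j|\sigma^2\le\varepsilon D_{jl}^2\quad\text{whenever }|l-j|\ge2/\varepsilon.\tag{21}$$

Let $m=l-j\ne0$. If $|m|<2/\varepsilon$, all steps between $x_j$ and $x_l$ equal $d_j+O(\varepsilon\sigma)$. If $|m|\ge2/\varepsilon$, then (21) gives $\sigma\le\varepsilon D_{jl}$. In both cases, (14) yields

$$E_\kappa(j,l)=\Big(\frac14+\frac{1-\kappa}m+O(\varepsilon)\Big)D_{jl}^2,\tag{22}$$

with an absolute constant. For small $\varepsilon$, the same two cases show that (B) holds, that $D_{jl}\ge\sigma/3$, and that $D_{j,k+1}\ge\frac32\|d_k\|$ for $j<k$.

**Lemma 4.** *Fix $p\in\{2,3\}$ and a small $\varepsilon>0$. Along a sequence $\sigma\to0$ with bounded ratios of consecutive terms, the unit ball of $\mathbb R^p$ contains $(\varepsilon,\sigma)$-thin paths with $\|d_k\|\le\sigma$, $\|d_{k+1}-d_k\|\le\varepsilon^2\sigma$ and*

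$$N\ge c_\varepsilon\sigma^{-2}/\log^2(1/\sigma)\quad(p=2),\qquad N\ge c_\varepsilon\sigma^{-2}\quad(p=3).$$

**Proof.** Constants without a subscript $\varepsilon$ are absolute in this proof. Traverse the grid $\{0,\dots,2^\nu-1\}^p$ in Hilbert order. Consecutive points are neighbors, and the $2^{pr}$ points of each dyadic cube of level $r$ are visited consecutively.

Put $\lambda=\nu$ if $p=2$ and $\lambda=1$ if $p=3$. Stretch every coordinate by the map

$$i\mapsto i+\frac1\lambda\sum_{r=0}^{\nu-1}2^{pr/2}\lfloor i/2^r\rfloor .$$

Let $\Gamma$ be the resulting polygonal path, parametrized by arc length. Its edges are parallel to the axes and have length at least one.

A stretched cube of level $r$ has diameter at most $C2^{pr/2}$. The maximal length $L_r$ of the path within such a cube satisfies $L_r\le2^pL_{r-1}+C2^{pr/2}$, whence $L_r\le C2^{pr}$. Vertices in different cubes of level $r$ are at least $2^{pr/2}/\lambda$ apart.

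Let $P=\Gamma(t)$ and $P'=\Gamma(t')$ lie on nonadjacent edges, and let $D=\|P-P'\|\ge1$. We claim that

$$|t-t'|\le C\lambda^2D^2.\tag{23}$$

The distance between two edges of a product grid is attained at endpoints, say $V$ and $V'$. If the smallest dyadic cube containing both has level $r$, then $2^{pr/2}\le C\lambda D$.

At least one of the two edges lies in the parent of this cube, or in the cube itself if $r=\nu$. Otherwise, $V$ and $V'$ would be the first and last vertices of the parent, and those belong to different subcubes. We may therefore assume that $\|P-V\|\le C2^{pr/2}$. Then $\|P'-V'\|\le2D+C2^{pr/2}$. Adding these two lengths to $L_r$ proves (23).

Next, round the corners by setting $\gamma(t)=8\int_t^{t+1/8}\Gamma$. Then $\|\gamma-\Gamma\|\le1/16$, $\|\gamma'\|\le1$, and $\gamma'$ is $16$-Lipschitz.

On any two consecutive edges, $\Gamma'$ has component at least $1/\sqrt2$ along a fixed unit vector. A parameter interval of length $5/8$ meets at most two edges, so

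$$\|\gamma(t)-\gamma(t')\|\ge|t-t'|/\sqrt2\qquad(|t-t'|\le1/2).\tag{24}$$

If $|t-t'|>1/2$, then $D=\|\Gamma(t)-\Gamma(t')\|>1/3$, and (23) holds also for equal or adjacent edges. Since $\|\gamma(t)-\gamma(t')\|\ge D-1/8\ge D/2$,

$$|t-t'|\le C\lambda^2\|\gamma(t)-\gamma(t')\|^2\qquad(|t-t'|>1/2).\tag{25}$$

Sample $\gamma$ with step $s=c_\varepsilon\lambda^{-2}$. Multiply by $c_02^{-p\nu/2}$ to fit the unit ball, and put $\sigma=c_02^{-p\nu/2}s$. Then $\sigma/\sqrt2\le\|d_k\|\le\sigma$ and $\|d_{k+1}-d_k\|\le16s\sigma\le\varepsilon^2\sigma$ for small $c_\varepsilon$.

Condition (21) follows from (24) when $|l-j|s\le1/2$. Otherwise, it follows from (25) for small $c_\varepsilon$. Finally, $N\ge c2^{p\nu}/s\ge cs\sigma^{-2}$, and $\nu$ has the order of $\log(1/\sigma)$. □

### 5.5. Examples in Which Almost No Cut Is Discarded

We first show that, for nonsmooth problems with $n\ge3$, no threshold helps. The example is a penalty formulation of maximizing the norm over a polyhedron.

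**Proposition 3.** *Let $n\ge3$ and $\tau>0$, and let $\Lambda$ be sufficiently large. For every small $\eta$, there is a problem in $\mathcal P(n,\Lambda)$ with $N$ consecutive serious steps during which $J_2^k$ omits at most two indices. Here, $N\ge c\eta^{-1}/\log^2(1/\eta)$ if $n=3$, and $N\ge c\eta^{-1}$ if $n\ge4$.*

**Proof.** Let $p=2$ if $n=3$ and $p=3$ otherwise. Fix a small $\varepsilon$. Take a path $u_1,\dots,u_{N+1}$ from Lemma 4 with $4\eta<\sigma^2\le C\eta$, and put $e_k=u_{k+1}-u_k$.

We lift it to points $x_k=(u_k,z_k)\in\mathbb R^{p+1}\subset\mathbb R^n$ with $z_k>0$, $\|x_1\|=2$ and $\langle q_k,d_k\rangle=0$. For $y_k=z_{k+1}-z_k$, the last condition reads

$$\langle u_k,e_k\rangle+z_ky_k=2\|e_k\|^2+2y_k^2.$$

If $z_k\ge\sqrt3$, this equation has a root $y_k=-\langle u_k,e_k\rangle/z_k+O(\sigma^2)$. With that root, $\|x_{k+1}\|^2=\|x_k\|^2+5\|d_k\|^2\ge4$. Hence, $z_{k+1}\ge\sqrt3$ and the construction continues.

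For small $\sigma$, we have $|y_k|\le\sigma$ and

$$|y_{k+1}-y_k|\le\varepsilon^2\sigma/\sqrt3+O(\sigma^2)\le\varepsilon^2\sigma.$$

Lifting does not decrease distances, so the new path is $(\varepsilon,\sigma)$-thin. By (21) for the original path, $N\sigma^2\le4\varepsilon$. Thus, $\|x_k\|^2\le4+40\varepsilon$, and the path lies inside $B$.

For $\kappa=5/4$, all values $F_k$ are zero. Put $K=\max\{1,3/\tau\}$ and

$$x_0=\tfrac23x_1,\qquad\ell_0=0,\qquad\ell_j(x)=K\langle q_j,x-x_j\rangle\quad(1\le j\le N),\qquad\varphi=\max_j\ell_j.$$

For $j,l\ge1$, we have $\ell_j(x_l)=-KE_{5/4}(j,l)$. This vanishes for $l\in\{j,j+1\}$. By (22),

$$\ell_j(x_l)\le-KD_{jl}^2/9\qquad(l\notin\{j,j+1\}).\tag{26}$$

Also, $\ell_j(0)<0$ and $\ell_j(x_1)\le0$ imply $\ell_j(x_0)<0$. Hence, $\varphi$ vanishes at every iterate, and $\ell_j$ is a cut at $x_j$.

Condition (A) holds with $A_k=\{0,k\}$, because $q_0=p_0=0$ and $q_k=p_k/K$. Condition (B) holds for $j\ge1$ by thinness, and for $j=0$ because $D_{0k}\ge2/3$. Therefore, Lemma 3 applies.

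Finally, for $1\le j\le k-2$, (26) gives $\tau\alpha^k_{1,j}\ge D_{jk}^2/3>\alpha^k_{2,j}$. Only the indices $0$ and $k-1$ can be missing from $J_2^k$. □

**Remark 3.** *Propositions 2 and 3 do not rely on an unfavorable choice of subgradients. In both, $\ell_j(x_k)<\ell_k(x_k)$ for $j>k$. Replace $\ell_j$ by $\ell_j+\epsilon_j$, choosing $\epsilon_N\gg\epsilon_{N-1}\gg\dots\gg\epsilon_0>0$ successively and sufficiently small. The subproblem solutions depend continuously on their data. The tests and the memberships of past indices used above hold with strict inequalities, so they persist. By induction, the perturbed $k$-th iterate depends only on $\epsilon_0,\dots,\epsilon_{k-1}$ and tends to $x_k$ with them. Piece $k$ is therefore the only active piece there, and both components are differentiable at all prescribed iterates.*

It remains to establish the baseline, which also shows that any threshold above one loses the savings of Theorem 1.

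**Proposition 4.** *Let $n\ge2$ and $1<\tau\le\infty$, and let $\Lambda$ be sufficiently large. For every small $\eta$, there is a problem in $\mathcal P^s(n,\Lambda)$ on which $J_2^k$ contains all indices for $N$ outer iterations. Here, $N\ge c\eta^{-1}/\log^2(1/\eta)$ if $n=2$, and $N\ge c\eta^{-1}$ if $n\ge3$.*

**Proof.** Take a path from Lemma 4 with $p=\min\{n,3\}$ and $4\eta<\sigma^2\le C\eta$, and start the run at its first point. Let $\kappa=1$ and $\ell_j(x)=F_j+\langle q_j,x-x_j\rangle$.

By (22), $E_1(j,l)=(1/4+O(\varepsilon))D_{jl}^2$. Moreover, $\|q_l-q_j\|\le D_{jl}/2+4\sigma\le13D_{jl}$. Hence, $E_1(j,l)\ge\|q_l-q_j\|^2/(2M)$ for an absolute constant $M$. This is the interpolation condition of [16]. Explicitly, let

$$\varphi(x)=\min_y\Big\{\max_j\Big(\ell_j(y)+\frac{\|q_j\|^2}{2M}\Big)+\frac M2\|x-y\|^2\Big\}.$$

This convex function is $\max_j\|q_j\|$-Lipschitz and has an $M$-Lipschitz gradient. The interpolation condition says that piece $l$ is maximal at $y=x_l-q_l/M$. Thus, $\varphi(x_l)=F_l$ and $\nabla\varphi(x_l)=q_l$.

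We have $E_1(k,k+1)=\|d_k\|^2/4<E_1(j,k+1)$ for $j<k$. Hence, (A) holds with $A_k=\{k\}$, and Lemma 3 applies. Since $\alpha^k_{1,j}=(1+O(\varepsilon))\alpha^k_{2,j}$, every index belongs to $J_2^k$ once $\varepsilon$ is small in terms of $\tau$. □

Combining the results gives the following theorem.

**Theorem 2.** *Fix $n$, $\tau\in(0,\infty]$, the parameters of the method other than $\eta$, and a sufficiently large $\Lambda$. Consider the supremum of $|J_2^k|$ over all problems in $\mathcal P(n,\Lambda)$ and all outer iterations of their runs. As $\eta\to0$, it satisfies the bounds in the first three rows of Table 1. Over $\mathcal P^s(n,\Lambda)$, it satisfies the first row if $\tau>1$ and the last row if $\tau\le1$.*

**Proof.** The upper bounds are given by Theorem 1, and the lower bounds by Propositions 1–4. □

## 6. Conclusions

In the worst case, the effect of the sign rule on the number of subproblems is not a constant factor. For Lipschitz components and a bounded level set, it lowers the exponent from $1$ to $3/4$ in the plane. When $\nabla f_1$ is Lipschitz, it lowers the exponent from $1$ to $1/2$ in every dimension $n\ge2$. For nonsmooth problems with $n\ge3$, it does not lower the exponent.

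The threshold used in [5] is the largest one that gives these savings. A smaller threshold improves the exponent only for nonsmooth planar problems. In higher dimensions, a better guarantee for nonsmooth problems requires something other than a fixed ratio of linearization errors, such as an explicit bound on the bundle.

Two questions remain open: the exact planar exponent for $\tau<1$, which lies in $[1/2,2/3]$, and the logarithmic factors marked in Table 1.
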